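\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\begin{document}
\title[A Continuity Threshold for Change-Point U-Statistics]
{A Sharp Continuity Threshold for Shift-Invariant Change-Point U-Statistics under Discrete AR(1) Noise with Rational Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the continuity condition in the functional central limit theorem of Dehling, Fried, Garcia and Wendler for two-sample U-statistics can be relaxed. We consider bounded kernels $\psi(y-x)$ and AR(1) noise with coefficient $0<\rho<1$, integrable innovations and a marginal density of bounded variation. If $\rho$ is rational and the innovations take finitely many values, the theorem holds for all $\psi$ with modulus of continuity $O((\log 1/t)^{-\gamma})$ if and only if $\gamma>1/4$. The original condition requires $\gamma>3$. With the modulus measured in $L^2$, the condition $\gamma>1/4$ is sufficient for rational $\rho$ whether or not the innovations are discrete. For every $\rho$, continuity can be dropped altogether exactly when a Cram\'er condition holds.
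\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A test for a level shift in a time series should not be affected when one constant is added to all observations. Among tests based on two-sample U-statistics, this leads to the processes
\begin{equation}\label{eq:process}
 \sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n\psi(X_j-X_i),\quad 0\leq\lambda\leq1.
\end{equation}
We call $\psi$ the score. The identity gives the CUSUM test, and bounded scores give robust tests such as the Wilcoxon test. For independent data, the limit theorem of Cs\"org\H{o} and Horv\'ath (1988) applies to every bounded measurable kernel. Dehling, Fried, Garcia and Wendler (2013) treat functionals of absolutely regular processes. This class includes autoregressions with discrete innovations, which need not be mixing (Andrews, 1984). The price is a continuity condition on the kernel.

In this paper we determine how much continuity is needed for AR(1) noise, the model of their simulation study. Throughout, the coefficient $\rho$ lies in $(0,1)$, the innovations are integrable, and the marginal density has bounded variation. The linear part of (\ref{eq:process}) then obeys the invariance principle for every bounded score, so any failure comes from the degenerate part. The relevant moduli of continuity are $(\log1/t)^{-\gamma}$. For rational $\rho$ and innovations with finitely many values, we show that the limit theorem holds for all such scores precisely when $\gamma>1/4$. At $\gamma=1/4$ there are continuous scores for which the test rejects a true hypothesis with probability close to one, for infinitely many sample sizes.

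For these scores and bounded innovations, the condition of Dehling et al.\ (2013) reads $\gamma>3$. In the one-sample central limit theorem, the criteria of Giraudo (2021) and of Hsing and Wu (2004) give $\gamma>3$ and $\gamma>1$, respectively. Other results assume that the observations themselves are absolutely regular (Dehling, Giraudo and Sharipov, 2020; Giraudo, 2026), impose a variation condition (Wegner and Wendler, 2022) or a tensor product structure (Denker and Gordin, 2014), or concern the Wilcoxon kernel (Dedecker and Sauli\`ere, 2017). Counterexamples with kernels supported on null sets go back to Aaronson et al.\ (1996); see also Borovkova, Burton and Dehling (2001) and Dehling, Giraudo and Voln\'y (2023). That mechanism is not available here, because $X_j-X_i$ has a density. We know of no earlier sharp continuity threshold for (\ref{eq:process}).

The exponent $1/4$ has an arithmetic origin. For $\rho=q/p$, the least common multiple of the numbers $p^d-q^d$, $d\leq n$, grows exponentially in $n^2$. We construct a score that oscillates at scale $e^{-Cn^2}$ and takes nearly the same value at most of the differences $X_j-X_i$, $i<j\leq n$. Its amplitude may be $n^{-2\gamma}$, so it contributes $n^{2-2\gamma}$ to (\ref{eq:process}), to be compared with the normalization $n^{3/2}$. The harder half of the proof shows that coarser oscillations cannot do substantially better.

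The construction uses sets that are almost invariant under multiplication. This idea comes from work on dilated sums by G\'al (1949) and Marstrand (1970); see also Aistleitner, Berkes and Seip (2015). In the upper bound, we code frequencies by their distances to the integers, in the spirit of Erd\H{o}s (1940) and Kahane (1971), and we estimate characteristic functions as in Hal\'asz (1977).

\section{Definitions and Main Results}
Under the hypothesis of no change, the common level cancels in (\ref{eq:process}). We may therefore identify the observations with the noise. The following assumption is in force throughout the paper.

\medskip\noindent
{\bf (A)} {\em The process $(X_i)_{i\in\Z}$ is the stationary solution of $X_i=\rho X_{i-1}+\epsilon_i$, where $0<\rho<1$ and the $\epsilon_i$ are i.i.d.\ with $E|\epsilon_0|<\infty$. The variable $X_0$ has a density $f$ of bounded variation.}
\medskip

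By a score we mean from now on a bounded Borel function $\psi:\R\to\R$. Let $X^*$ be a copy of $X_0$, independent of the innovations. The Hoeffding decomposition is
\[
 \psi(y-x)=\theta+h_1(x)+h_2(y)+g(x,y),
\]
where $\theta=E\psi(X^*-X_0)$, $h_1(x)=E\psi(X_0-x)-\theta$ and $h_2(y)=E\psi(y-X_0)-\theta$. The kernel $g$ is degenerate, that is, $Eg(x,X_0)=Eg(X_0,y)=0$. We put
\begin{align*}
 T_n(\lambda)&=\frac1{n^{3/2}}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n(\psi(X_j-X_i)-\theta),\\
 G_n(\psi)&=\max_{1\leq k<n}\Big|\sum_{i=1}^k\sum_{j=k+1}^ng(X_i,X_j)\Big|.
\end{align*}

\begin{definition}
A score satisfies the FCLT if $T_n$ converges in distribution in $D[0,1]$ to
\[
 Z(\lambda)=(1-\lambda)W_1(\lambda)+\lambda(W_2(1)-W_2(\lambda)),
\]
where $(W_1,W_2)$ is a centered Brownian motion with covariance matrix given by $\sigma_{kl}=\sum_{j\in\Z}\Cov(h_k(X_0),h_l(X_j))$.
\end{definition}

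By Lemma~\ref{lem:linear} below, these series converge for every score.

\begin{definition}
For $\gamma>0$, let $\mathcal C_\gamma$ be the class of scores such that, for some constant $C$,
\[
 \|\psi(\cdot+t)-\psi\|_\infty\leq C(\log1/t)^{-\gamma},\quad 0<t\leq1/2.
\]
The class $\mathcal H_\gamma$ is defined in the same way, with the norm of $L^2(\R)$ on the left-hand side.
\end{definition}

The class $\mathcal H_\gamma$ contains all functions of bounded variation and all compactly supported members of $\mathcal C_\gamma$. If the innovations are bounded, we can multiply a score by a smooth even cutoff function without changing $T_n$ or $Z$. In that case, results for $\mathcal H_\gamma$ apply to all of $\mathcal C_\gamma$.

Our main results are the following matching bounds.

\begin{theorem}\label{th:upper}
Assume (A), and let $\rho$ be rational. If $\psi\in\mathcal H_\gamma$ with $0<\gamma<1/2$, then
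\begin{equation}\label{eq:upper}
 EG_n(\psi)=O\big((n^{2-2\gamma}+n^{3/2-\gamma/10})\log^4n\big).
\end{equation}
For every $\gamma>1/4$, all scores in $\mathcal H_\gamma$ satisfy the FCLT.
\end{theorem}

\begin{theorem}\label{th:lower}
Assume (A), let $\rho$ be rational, and let $\epsilon_0$ take finitely many values. For $0<\gamma\leq1/4$ and $0<\delta<1$, there is an odd, compactly supported $\psi\in\mathcal C_\gamma$ with $|\psi|\leq\delta$ such that
\[
 P\big(|T_n(1/2)|\geq n^{1/2-2\gamma}\big)\geq1-\delta\quad\text{for infinitely many }n.
\]
For small $\delta$, this score does not satisfy the FCLT. Hence the FCLT holds for all scores in $\mathcal C_\gamma$ if and only if $\gamma>1/4$, and the same is true for $\mathcal H_\gamma$.
\end{theorem}

\begin{remark}
(i) The lower bound applies to each process satisfying the assumptions. Only the score has to be constructed. Such processes exist for every rational $\rho\in(0,1)$; see Example~\ref{ex:die}.
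\\[1mm]
(ii) These processes are $1$-approximating functionals of an i.i.d.\ sequence, with constants $a_k=C\rho^k$. The kernel in Theorem~\ref{th:lower} is bounded, anti-symmetric and $1$-continuous, with $\phi(a_k)=O(k^{-\gamma})$. Thus the requirement $\sum k^2\phi(a_k)<\infty$ in Theorems~2.4 and~2.6 of Dehling et al.\ (2013) cannot be replaced by $\phi(a_k)=O(k^{-1/4})$, even for AR(1) noise and shift-invariant kernels.
\\[1mm]
(iii) In the setting of Theorem~\ref{th:lower}, the two theorems also identify $2-2\gamma$ as the worst-case growth exponent of the centered process (\ref{eq:process}), for each $\gamma\leq1/4$.
\end{remark}

Our construction also identifies the noise processes for which no continuity is needed. Write $e(t)=e^{2\pi it}$ and $\chi(t)=Ee(t\epsilon_0)$, and consider the Cram\'er condition
\begin{equation}\label{eq:cramer}
 \limsup_{|t|\to\infty}\prod_{j=0}^{k-1}|\chi(\rho^jt)|<1\quad\text{for some }k\geq1.
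\end{equation}

\begin{theorem}\label{th:cramer}
Assume (A). Every score satisfies the FCLT if and only if (\ref{eq:cramer}) holds. If (\ref{eq:cramer}) fails, then for every positive sequence $c_n\to0$ and every $0<\delta<1$ there is an odd, uniformly continuous $\psi$ with $|\psi|\leq\delta$ such that
\begin{equation}\label{eq:fail}
 P\big(|T_n(1/2)|\geq c_n\sqrt n\big)\geq1-\delta\quad\text{for infinitely many }n.
\end{equation}
\end{theorem}

\section{Application to Change Point Problems}
For an odd score we have $\theta=0$ and $h_2=-h_1$. Then $Z$ is distributed as $\sigma W^{(0)}$, where $W^{(0)}$ is a Brownian bridge and $\sigma^2=\sigma^2(\psi)=\sigma_{11}$. The change-point test with nominal level $\alpha\in(0,1)$ rejects when
\[
 M_n:=\sup_{0\leq\lambda\leq1}|T_n(\lambda)|>\sigma(\psi)\,k_\alpha,
\]
where $k_\alpha$ is the upper $\alpha$-quantile of $\sup|W^{(0)}|$. We treat $\sigma(\psi)$ as known, so the failure in part (ii) below has nothing to do with variance estimation.

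\begin{theorem}
Assume (A), and let $\rho$ be rational. Let $\psi_0\in\mathcal H_\gamma$ be odd, with $\gamma>1/4$ and $\sigma(\psi_0)>0$.
\\[1mm]
(i) The test with score $\psi_0$ has asymptotic level $\alpha$.
\\[1mm]
(ii) Suppose that $\epsilon_0$ takes finitely many values, and let $0<\eta<1$. There is an odd $\psi_1\in\mathcal C_{1/4}$ with $|\psi_1|\leq\eta$ such that the test with score $\psi_0+\psi_1$ rejects with probability at least $1-\eta$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:upper} and the continuous mapping theorem. For (ii), Lemma~\ref{lem:linear} gives a number $B\geq1$ that bounds the critical values of all scores $\psi_0+\psi_1$ with $|\psi_1|\leq1$. By tightness, we can enlarge $B$ so that $P(|T_n(1/2)|>B)\leq\eta/2$ for the score $\psi_0$ and all $n$. Take $\psi$ from Theorem~\ref{th:lower} with $\gamma=1/4$ and $\delta=\eta/(3B)$, and put $\psi_1=3B\psi$. For infinitely many $n$, the score $\psi_0+\psi_1$ has $M_n\geq2B$ with probability at least $1-\eta$.
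\end{proof}

\section{Examples}
Here and below we write
\[
 X_d=\rho^dX_0+A_d,\qquad A_d=\sum_{k=1}^d\rho^{d-k}\epsilon_k.
\]
The variables $A_d$ are independent of $X_0$. In particular, the differences $X_d-X_0$, $d\geq1$, have densities bounded by $\|f\|_\infty/(1-\rho)$.

\begin{example}\label{ex:die}
Let $\rho=q/p$, and let $\epsilon_0$ be uniform on $p$ points with spacing $1$ and mean $0$. With $s(t)=\sin(\pi t)/(\pi t)$ we have $\chi(t)=s(pt)/s(t)$. Since $p\rho^{k+1}=q\rho^k$,
\[
 Ee(tX_0)=\prod_{k\geq0}\frac{s(p\rho^kt)}{s(\rho^kt)}=s(pt)\prod_{k\geq0}\frac{s(q\rho^kt)}{s(\rho^kt)}.
\]
The last product is again a characteristic function. Thus the law of $X_0$ is a convolution with a uniform law, and (A) holds. See Dai, Feng and Wang (2007) for related constructions. In particular, innovations uniform on $\{-2,\ldots,2\}$ give the threshold $1/4$ for $\rho=0.4$ and $\rho=0.8$, the positive coefficients used by Dehling et al.\ (2013).
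\end{example}

\begin{example}
Let $\epsilon_0$ take finitely many values. Then all pairs $(X_i,X_j)$, $i<j$, lie on a fixed countable union of lines, so the process is not absolutely regular. The indicator of this union vanishes almost everywhere, yet it equals $1$ at every observed pair. This is the device of Aaronson et al.\ (1996). It shows that no condition on an $L^2$ modulus can suffice for general kernels $h(x,y)$.
\end{example}

\begin{example}
Condition (\ref{eq:cramer}) does not imply absolute regularity. Let $\rho=1/2$ and $\epsilon_0=\sum_{m\geq0}2^{-m}B_m$, where the $B_m$ are independent Bernoulli variables with $EB_0=1/2$ and $EB_m=1/3$ for $m\geq1$. The term $B_0$ ensures (A), as in Example~\ref{ex:die}. For $|t|\geq1$, some $2^{-m}|t|$ lies in $[1/4,1/2]$, whence $|\chi(t)|\leq\sqrt5/3$. On the other hand, $Ee(2^lA_d)=\chi(1)^d\neq0$ for all $l\geq d$. By Theorem~\ref{th:JW}, every $A_d$ has a singular law, and so has $(X_0,X_d)$.
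\end{example}

\section{Auxiliary Results}
From now on, $c$ and $C$ denote positive constants that depend only on $\rho$ and the law of $\epsilon_0$, unless we say otherwise. We write $\dist t$ for the distance from $t$ to $\Z$, and $\hat\psi(\eta)=\int\psi(u)e(-\eta u)\,du$. Let $\epsilon'$ be an independent copy of $\epsilon_0$, and put $\Delta=\epsilon_0-\epsilon'$. Since $1-\cos2\pi t\geq8\dist t^2$,
\begin{equation}\label{eq:chi}
 |\chi(t)|^2\leq1-8E\dist{t\Delta}^2\leq\exp(-8E\dist{t\Delta}^2).
\end{equation}

In this section, $\rho=q/p$ in lowest terms and $b=1/\rho$. Our aim is the following inequality. It says that the variables $\psi(X_d-X_0)$ are nearly orthogonal, with a loss governed by the ratio of the logarithm of the frequency to the lag.

\begin{proposition}\label{prop:key}
Let $n\geq2$, $L\geq1$ and $D\geq1$, and let $I\subset[D,2D)\cap[1,n]$ be a set of integers. If $\psi\in L^2(\R)$ and $\hat\psi$ is supported in $\{n\leq|\eta|\leq e^L\}$, then
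\[
 E\Big|\sum_{d\in I}\psi(X_d-X_0)\Big|^2\leq C\,|I|\Big(1+\frac LD\Big)(\log n)^3\,\|\psi\|_2^2.
\]
\end{proposition}

For bounded $D$ this follows from the bound on the densities. We therefore assume $D\geq D_0$, with $D_0$ from Lemma~\ref{lem:cyclo}. Fourier transformation will lead to the random variables
\[
 e_d(\xi)=e\Big(\frac{\xi A_d}{1-\rho^d}\Big)=e\Big(\xi\sum_{k=1}^d\frac{b^k\epsilon_k}{b^d-1}\Big).
\]
For a fixed lag $j$ and $d>j$, their inner products are
\begin{equation}\label{eq:gram}
 Ee_d(\xi)\overline{e_j(\xi)}=\prod_{k=1}^d\chi(t_{d,k}\xi),\qquad
 t_{d,k}=b^k\Big(\frac1{b^d-1}-\frac{1_{\{k\leq j\}}}{b^j-1}\Big).
\end{equation}
We need three lemmas. The first two show that there are few frequencies at which many of these inner products are large. The third shows that a few frequencies do little harm. Put $\tau=1/(5p)$, and let $\Phi_d$ be the cyclotomic factors from Lemma~\ref{lem:cyclo}.

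\begin{lemma}\label{lem:rigid}
Let $S$ be a finite set of integers greater than $j\geq1$. If $y\in\R$ satisfies $\dist{t_{d,k}y}\leq\tau$ for all $d\in S$ and $1\leq k\leq d$, then
\[
 |y|<1\qquad\text{or}\qquad|y|\geq\frac{1-\rho}{2p}\prod_{d\in S}\Phi_d.
\]
\end{lemma}

\begin{proof}
Suppose first that $\dist{\alpha b^k}\leq\tau$ for $1\leq k\leq l$, and let $z_k$ be the integer nearest to $\alpha b^k$. Then $|qz_{k+1}-pz_k|\leq(p+q)\tau<1$, so $qz_{k+1}=pz_k$. Hence $z_1=mq^{l-1}$ and $z_l=mp^{l-1}$ for some integer $m$, and
\begin{equation}\label{eq:run}
 |p\alpha-mq^l|\leq\tfrac15,\qquad|p\alpha b^l-mp^l|\leq\tfrac15.
\end{equation}

Now put $\alpha_d=y/(b^d-1)$ and $x=p\alpha_jb^j=py/(1-\rho^j)$. Fix $d\in S$. We apply (\ref{eq:run}) to $\alpha=\alpha_d-\alpha_j$ with $l=j$, and to $\alpha=\alpha_db^j$ with $l=d-j$. Call the resulting integers $m$ and $m'$. Since
\[
 x=p\alpha_db^j-p(\alpha_d-\alpha_j)b^j=p\alpha_db^d-p(\alpha_d-\alpha_j),
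\]
both $m'q^{d-j}-mp^j$ and $m'p^{d-j}-mq^j$ lie within $2/5$ of $x$. They therefore equal the integer $w$ nearest to $x$, which does not depend on $d$. Eliminating $m$ gives
\[
 w(p^j-q^j)=m'(p^d-q^d).
\]
Thus $w(p^j-q^j)$ is divisible by the least common multiple of the numbers $p^d-q^d$, $d\in S\cup\{j\}$. No element of $S$ divides $j$, so Lemma~\ref{lem:cyclo} shows that $\prod_{d\in S}\Phi_d$ divides $w$. If $w=0$, then $|y|\leq|x|<1$. Otherwise $|x|\geq|w|/2$, which gives the second alternative.
\end{proof}

As $X_0$ has a density, $\epsilon_0$ is not constant. Fix $a\in(0,1)$ with $P(a\leq|\Delta|\leq1/a)\geq a$. For $d\in I$ we have $\log\Phi_d\geq cD/\log n$. We can thus choose a constant $C_1$ such that, with
\[
 r=\lceil C_1(1+L/D)\log n\rceil,
\]
the second alternative in Lemma~\ref{lem:rigid} implies $|y|>2e^L/a$ whenever $S\subset I$ and $|S|=r$.

We call $\xi\in[-e^L,e^L]$ {\em resonant} if there are $j\in I$ and a set $S\subset I$ of $r$ lags greater than $j$ such that
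\begin{equation}\label{eq:res}
 |Ee_d(\xi)\overline{e_j(\xi)}|\geq1/n\quad\text{for all }d\in S.
\end{equation}
The resonant frequencies form a closed set.

\begin{lemma}\label{lem:count}
A set of resonant frequencies with mutual distances at least $1$ has at most $\exp(Cr\log^2n)$ elements.
\end{lemma}

\begin{proof}
There are at most $n^{r+1}$ pairs $(j,S)$. It is therefore enough to bound the size of a $1$-separated set $\mathcal P\subset[-e^L,e^L]$ whose elements satisfy (\ref{eq:res}) with the same pair. Put
\[
 Q(y)=\sum_{d\in S}\sum_{k=1}^d\dist{t_{d,k}y}^2.
\]
By (\ref{eq:chi}) and (\ref{eq:gram}), we have $EQ(\xi\Delta)\leq r\log n$ for $\xi\in\mathcal P$. By Markov's inequality, the event
\[
 a\leq|\Delta|\leq1/a,\qquad Q(\xi\Delta)\leq(2/a)\,r\log n
\]
has probability at least $a/2$. Averaging over $\mathcal P$, we find one value $\Delta_0$ of $\Delta$ for which these inequalities hold for all $\xi$ in a subset $\mathcal P'$ with $|\mathcal P'|\geq a|\mathcal P|/2$.

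To $\xi\in\mathcal P'$ we attach an array. We reduce each number $t_{d,k}\xi\Delta_0$ modulo $1$ to $(-1/2,1/2]$, and round it to a nearest multiple of $\tau$. The array has at most $n^2$ entries, each with at most $C$ possible values. A nonzero entry contributes at least $\tau^2/4$ to $Q(\xi\Delta_0)$, so at most $Cr\log n$ entries are nonzero. Hence at most $\exp(Cr\log^2n)$ arrays occur.

If $\xi$ and $\xi'$ have the same array, then $y=(\xi-\xi')\Delta_0$ satisfies the hypothesis of Lemma~\ref{lem:rigid}, and $|y|\leq2e^L/a$. By the choice of $r$, we get $|y|<1$, so $|\xi-\xi'|<1/a$. Each array thus belongs to at most $1+1/a$ elements of $\mathcal P'$.
\end{proof}

For $\xi\in\R$, we write $\eta_d=\xi/(1-\rho^d)$ and $\ell_d=|\eta_d-\xi|$. The next lemma rests on the familiar device of charging a pair to its lighter member.

\begin{lemma}\label{lem:sparse}
Let $\mathcal E\subset\R$ be a Borel set, each point of which is within distance $1$ of a set $\mathcal P$ of $N\geq1$ points. Then, for all $v\in L^2(\R)$,
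\[
 \int_{\mathcal E}\Big(\sum_{d\in I:\,\ell_d\geq1}|v(\eta_d)|\Big)^2d\xi\leq C\,|I|\log(2N)\,\|v\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $m(z,t)$ be the number of points of $\mathcal P$ in $(z-t,z+t)$. We call $(z,\ell)$ doubling if
\[
 m(z,3\ell)\geq\max\{1,2m(z,\ell/2)\}.
\]
Fix $z$ and a positive sequence $(l_d)$ with $l_{d+1}\leq\rho l_d$. We claim that $(z,l_d)$ is doubling for at most $C\log(2N)$ values of $d$. Choose $k$ with $3\rho^k\leq1/2$. Within one residue class modulo $k$, the intervals $(l_d/2,3l_d)$ are disjoint. Hence $J$ doubling values in one class force $N\geq2^{J-1}$, which proves the claim.

Let $\xi\in\mathcal E$ and $\ell_d\geq1$. The open intervals of radius $\ell_d/2$ around $\xi$ and $\eta_d$ are disjoint. The open interval of radius $3\ell_d$ around either center contains both of them, as well as a point of $\mathcal P$. Considering the center with the smaller count, we see that $(\xi,\ell_d)$ or $(\eta_d,\ell_d)$ is doubling. We split the sum accordingly.

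For fixed $\xi$, the first case occurs for at most $C\log(2N)$ lags. By the Cauchy--Schwarz inequality, its contribution is at most
\[
 C\log(2N)\sum_{d\in I}\int|v(\eta_d)|^2d\xi\leq C\,|I|\log(2N)\,\|v\|_2^2.
\]
In the second case, we apply the Cauchy--Schwarz inequality with the factor $|I|$ and substitute $\eta=\eta_d$ in the $d$-th integral. Since $\ell_d=|\eta|\rho^d$, the contribution is at most
\[
 |I|\int|v(\eta)|^2\,\#\{d:(\eta,|\eta|\rho^d)\text{ is doubling}\}\,d\eta,
\]
and the claim applies again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $u_d(\xi)=\hat\psi(\eta_d)/(1-\rho^d)$. Then
\[
 \psi(A_d-(1-\rho^d)x)=\int u_d(\xi)e_d(\xi)e(-\xi x)\,d\xi.
\]
Since $X_0$ is independent of $(A_d)$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
 E\Big|\sum_{d\in I}\psi(X_d-X_0)\Big|^2\leq\|f\|_\infty\int E\Big|\sum_{d\in I}u_d(\xi)e_d(\xi)\Big|^2d\xi.
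\end{equation}
Only frequencies with $(1-\rho)n\leq|\xi|\leq e^L$ contribute, and
\begin{equation}\label{eq:u}
 \int\sum_{d\in I}|u_d(\xi)|^2d\xi\leq C\,|I|\,\|\psi\|_2^2.
\end{equation}

Suppose that $\xi$ is not resonant. Join two lags $j,d\in I$ if $|Ee_d\overline{e_j}|\geq1/n$. Each lag has fewer than $r$ larger neighbors. Coloring the lags in decreasing order, we split $I$ into at most $r$ classes without edges. On each class, $E|\sum u_de_d|^2\leq2\sum|u_d|^2$. So the integrand in (\ref{eq:planch}) is at most $2r\sum_{d\in I}|u_d|^2$.

For resonant $\xi$, consider first the lags with $\ell_d<1$. From $\eta_dA_d-\xi X_d=(\eta_d-\xi)A_d-\xi\rho^dX_0$ we obtain $E|e_d(\xi)-e(\xi X_d)|^2\leq C\ell_d$. The sum of these bounds over the lags in question is at most $C$. Moreover, as $f$ has bounded variation, we have for $j<d$
\[
 |Ee(\xi(X_d-X_j))|\leq|Ee(\xi(\rho^{d-j}-1)X_0)|\leq C/|\xi|\leq C/n.
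\]
Together, these estimates yield
\begin{equation}\label{eq:near}
 E\Big|\sum_{d\in I:\,\ell_d<1}u_de_d\Big|^2\leq C\sum_{d\in I}|u_d|^2.
\end{equation}

For the remaining lags we use $|e_d|=1$ and Lemma~\ref{lem:sparse}. We take $v=\hat\psi$, let $\mathcal E$ be the set of resonant frequencies, and let $\mathcal P$ be a maximal $1$-separated subset of $\mathcal E$. By Lemma~\ref{lem:count}, the contribution to (\ref{eq:planch}) is at most $C|I|\,r\log^2n\,\|\psi\|_2^2$. In view of (\ref{eq:u}), the two earlier contributions obey the same bound. The definition of $r$ completes the proof.
\end{proof}

\section{Proof of Main Results}
We begin with some facts that hold for every $\rho\in(0,1)$ and are used in all three proofs. Let $\F_d=\sigma(\epsilon_i:i\leq d)$.

\begin{lemma}\label{lem:linear}
For every score, the series $\sigma_{kl}$ converge absolutely and $|\sigma_{kl}|\leq C\|\psi\|_\infty^2$. If $EG_n(\psi)=o(n^{3/2})$, then $\psi$ satisfies the FCLT.
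\end{lemma}

\begin{proof}
We have $\|f(\cdot+t)-f\|_1\leq C|t|$. Hence $h_1$ and $h_2$ are bounded and Lipschitz, with both constants at most $C\|\psi\|_\infty$. Comparing $X_m$ with $\rho^mX^*+A_m$, we get
\[
 E|E(h_k(X_m)\mid\F_0)|\leq C\|\psi\|_\infty\rho^m.
\]
This proves the first assertion. The corresponding $L^2$ norms are $O(\rho^{m/2})$, so Theorem~\ref{th:gordin} applies to $(h_1(X_i),h_2(X_i))$. By the continuous mapping theorem,
\[
 \frac{n-[n\lambda]}{n^{3/2}}\sum_{i=1}^{[n\lambda]}h_1(X_i)+\frac{[n\lambda]}{n^{3/2}}\sum_{j=[n\lambda]+1}^nh_2(X_j)
\]
converges to $Z$. This process differs from $T_n$ by at most $n^{-3/2}G_n(\psi)$.
\end{proof}

\begin{lemma}\label{lem:lip}
If $|\psi|\leq1$ and $\psi$ is Lipschitz with constant $R\geq2$, then $EG_n(\psi)\leq Cn^{4/3}\log R$.
\end{lemma}

\begin{proof}
We count indices as in Lemma~5.2 of Dehling et al.\ (2013). Let $i,i'\leq k<j,j'$ and $m=\max\{|i-i'|,|j-j'|\}\geq1$. Let $t$ be the smaller index of a pair attaining the maximum. Replace each $X_u$ with $u>t$ by $X_u+\rho^{u-t}(X^*-X_t)$. The marginal laws are unchanged, and the earliest or the latest of the four variables becomes independent of the other three. Since $g$ is degenerate, bounded, and Lipschitz with constant $CR$,
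\[
 |Eg(X_i,X_j)g(X_{i'},X_{j'})|\leq C\min\{1,R\rho^m\}.
\]
This bound also holds for $m=0$. At most $Cn^2(m+1)$ quadruples belong to a given $m$. So for each $k$, the double sum in $G_n$ has second moment at most $Cn^2\log^2R$. Its maximal modulus over the multiples $k$ of $\lceil n^{1/3}\rceil$ thus has expectation at most $Cn^{4/3}\log R$. Changing $k$ by one changes the double sum by at most $Cn$, and the lemma follows.
\end{proof}

Fix a real even Schwartz function $K$ with $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. For $R\geq1$, put
\[
 K_R(u)=RK(Ru),\qquad\psi_R=K_R*\psi,\qquad\psi^R=\psi-\psi_R,
\]
and let $g_R$ and $g^R$ be the degenerate kernels of the last two scores. If $|\psi|\leq1$, then $\psi_R$ is bounded by $C$ and has Lipschitz constant $CR$. Moving the convolution onto the density gives
\[
 |E\psi^R(\pm(X_0-x))|\leq\|f-K_R*f\|_1\leq C/R,
\]
and hence
\begin{equation}\label{eq:proj}
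 \sup_{x,y}|g^R(x,y)-\psi^R(y-x)|\leq C/R.
\end{equation}
Finally, treating each $i$ separately and using stationarity, we have for every score
\begin{equation}\label{eq:row}
 EG_n(\psi)\leq2n\,E\max_{k\leq n}\Big|\sum_{d=1}^kg(X_0,X_d)\Big|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In this proof, constants may also depend on $\psi$ and $\gamma$. By the triangle inequality, $\|\psi(\cdot+t)-\psi\|_2\leq C(1+|t|)$ for all $t$. Splitting the following integral at $|v|=\sqrt R$, we get for $R\geq4$
\[
 \|\psi^R\|_2\leq\int|K(v)|\,\|\psi-\psi(\cdot-v/R)\|_2\,dv\leq C(\log R)^{-\gamma}.
\]
Put $L_s=2^sn^{1/10}$ and $R_s=e^{L_s}$, and let $s^*$ be the first $s$ with $L_s\geq n^2$. We take $n$ so large that $R_0\geq n\geq4$, and write
\[
 \psi^{R_0}=\sum_{s=0}^{s^*-1}\omega_s+\psi^{R_{s^*}},\qquad\omega_s=\psi^{R_s}-\psi^{R_{s+1}}.
\]
Then $\|\omega_s\|_2\leq CL_s^{-\gamma}$, and $\hat\omega_s$ is supported in $\{n\leq|\eta|\leq e^{3L_s}\}$.

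We now use the Rademacher--Menshov argument. Split $[1,n]$ into blocks $[D,2D)\cap[1,n]$, where $D$ is a power of $2$. Each initial segment of a block is a union of dyadic intervals of distinct lengths. Fix a block and a length. By Proposition~\ref{prop:key}, the second moments of $\sum_{d\in I}\omega_s(X_d-X_0)$, taken over the dyadic intervals $I$ of this length in the block, add up to at most $C(n+L_s)(\log n)^3L_s^{-2\gamma}$. There are $O(\log^2n)$ choices of a block and a length, so
\[
 E\max_{k\leq n}\Big|\sum_{d=1}^k\omega_s(X_d-X_0)\Big|\leq C(n+L_s)^{1/2}L_s^{-\gamma}(\log n)^{7/2}.
\]
As $0<\gamma<1/2$, the sum of these bounds over $s<s^*$ is at most
\[
 C(n^{1/2-\gamma/10}+n^{1-2\gamma})\log^4n.
\]
For the last term of the decomposition we simply use
\[
 \sum_{d=1}^nE|\psi^{R_{s^*}}(X_d-X_0)|\leq Cn\|\psi^{R_{s^*}}\|_2\leq Cn^{1-2\gamma}.
\]
By (\ref{eq:proj}) and (\ref{eq:row}), $EG_n(\psi^{R_0})$ obeys the bound in (\ref{eq:upper}). Lemma~\ref{lem:lip} gives $EG_n(\psi_{R_0})\leq Cn^{4/3+1/10}\leq Cn^{3/2-\gamma/10}$. This proves (\ref{eq:upper}).

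For $1/4<\gamma<1/2$ the bound is $o(n^{3/2})$, so Lemma~\ref{lem:linear} yields the FCLT. Larger $\gamma$ are covered because the classes $\mathcal H_\gamma$ decrease.
\end{proof}

For the lower bounds, we first construct a score that is bad for one sample size.

\begin{proposition}\label{prop:bad}
Let $0<\delta<1$, and let $n$ be even.
\\[1mm]
(i) If (\ref{eq:cramer}) fails, there is an odd Lipschitz score with $|\psi|\leq1$ and
\[
 P\big(|T_n(1/2)|\geq\sqrt n/8\big)\geq1-\delta.
\]
(ii) If $\rho$ is rational and $\epsilon_0$ takes finitely many values, there is such a score with Lipschitz constant at most $\exp(C_\delta n^2)$, where $C_\delta$ does not depend on $n$.
\end{proposition}

\begin{proof}
Let $H\geq2$ be an integer, to be chosen in terms of $\delta$. Constants $C$ do not depend on $H$ or $n$, while $C_H$ may depend on $H$.

{\em Step 1: an almost invariant set of multipliers.} Let $\mathcal V$ be the set of numbers
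\[
 v=\rho^{m_0}\prod_{d=1}^n(1-\rho^d)^{m_d},\qquad0\leq m_0\leq(H+1)n,\quad0\leq m_1,\ldots,m_n\leq H,
\]
with integer exponents. Then $\mathcal V\subset(0,1]$ and $|\mathcal V|\leq e^{C_Hn}$. For $v\in\mathcal V$ and $0\leq l\leq n$, the number $v\rho^l$ is an integer polynomial in $\rho$ of degree at most $M=4Hn^2$. The absolute values of its coefficients add up to at most $2^{Hn}$.

Let $\nu$ be the law of $v$ when the exponents are independent, $m_0$ is uniform on $\{0,\ldots,Hn-1\}$, and the others are uniform on $\{0,\ldots,H-1\}$. Fix $1\leq i<j\leq n$, and put $s=\rho^i(1-\rho^{j-i})$. Multiplication by $s$ raises $m_0$ by $i$ and $m_{j-i}$ by $1$. So the law $\nu_s$ of $sv$ is supported in $\mathcal V$, and
\begin{equation}\label{eq:folner}
 \sum_{v\in\mathcal V}\big(\sqrt{\nu_s(v)}-\sqrt{\nu(v)}\big)^2\leq\sum_{v\in\mathcal V}|\nu_s(v)-\nu(v)|\leq\frac4H.
\end{equation}
Coincidences among the products can only decrease the middle sum.

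{\em Step 2: a frequency that does not see the innovations.} Put $N=(H|\mathcal V|)^4$ and $\beta=(Hn2^{Hn}N|\mathcal V|)^{-1}$. We choose $\xi>0$ such that
\begin{gather}
 \xi v\geq1\ \text{ and }\ \xi|v-v'|\geq1\quad\text{for all distinct }v,v'\in\mathcal V,\label{eq:sep}\\
 E\dist{\xi\rho^k\Delta}\leq\beta\quad\text{for }0\leq k\leq M.\label{eq:period}
\end{gather}
In case (i), the product $\prod_{k=0}^M|\chi(\rho^k\xi)|$ tends to $1$ along a sequence $\xi\to\infty$. By (\ref{eq:chi}), a sufficiently late member of this sequence will do.

In case (ii), let $\rho=q/p$. Theorem~\ref{th:dirichlet} gives an integer $1\leq z\leq\exp(C_Hn^2)$ with $\dist{z\Delta}\leq\beta p^{-M}$ for each of the finitely many values of $\Delta$. Take $\xi=zp^M$. Then $\xi\rho^k=zq^kp^{M-k}$, which gives (\ref{eq:period}). The numbers $\xi v$ are distinct positive integers, which gives (\ref{eq:sep}). Moreover, $\xi\leq\exp(C_Hn^2)$.

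{\em Step 3: a random score.} Let $\zeta_1,\ldots,\zeta_N$ be independent standard normal variables, independent of the innovations and of $\epsilon'$. Define the odd functions
\[
 w(t)=\sqrt{\frac2N}\sum_{m=1}^N\zeta_m\sin(2\pi mt),\qquad\Psi(u)=\sum_{v\in\mathcal V}\sqrt{\nu(v)}\,w(\xi vu).
\]
We show that $\Psi(X_j-X_i)$ is close to $\Psi(Y)$, where $Y=\epsilon'/(1-\rho)-X_0$ does not depend on $(i,j)$. From
\[
 X_j=\frac{\epsilon'}{1-\rho}-\rho^jY+\sum_{k=1}^j\rho^{j-k}(\epsilon_k-\epsilon')
\]
we obtain $X_j-X_i=sY+B$. Here $B$ is a sum of at most $2n$ terms $\pm\rho^l(\epsilon_k-\epsilon')$ with $0\leq l<n$. By Step~1 and (\ref{eq:period}), we have $E\dist{\xi vB}\leq2n2^{Hn}\beta$ for $v\in\mathcal V$. Since $E|w(t)-w(t')|\leq CN\dist{t-t'}$ for fixed $t$ and $t'$, it follows that
\begin{equation}\label{eq:close1}
 E|\Psi(X_j-X_i)-\Psi(sY)|\leq C/H.
\end{equation}

Next, $Ew(t)w(t')=\Gamma(t-t')-\Gamma(t+t')$, where $\Gamma(t)=N^{-1}\sum_{m=1}^N\cos(2\pi mt)$. We have $|\Gamma|\leq\Gamma(0)=1$ and $\int_0^1|\Gamma|\leq N^{-1/2}$. The variable $Y$ is integrable and has a bounded density. Splitting at $|Y|=N^{1/4}$, we find that $E|\Gamma(\alpha Y)|\leq CN^{-1/4}$ for all $|\alpha|\geq1$.

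For real coefficients $(x_v)$, the sum $\sum_vx_vw(\xi vY)$ is centered Gaussian given $Y$. By (\ref{eq:sep}), its conditional variance differs from $\sum_vx_v^2$, in $L^1$, by at most
\[
 C|\mathcal V|N^{-1/4}\sum_vx_v^2=\frac CH\sum_vx_v^2.
\]
Note that $\Psi(sY)=\sum_v\sqrt{\nu_s(v)}\,w(\xi vY)$. Taking first $x=\sqrt{\nu_s}-\sqrt\nu$ and using (\ref{eq:folner}), and then $x=\sqrt\nu$, we get
\begin{equation}\label{eq:close2}
 E|\Psi(sY)-\Psi(Y)|\leq CH^{-1/2},\qquad P(|\Psi(Y)|<H^{-1/4})\leq CH^{-1/4}.
\end{equation}

{\em Step 4: choice of a realization.} Let $\psi=\max\{-1,\min\{1,H^{1/4}\Psi\}\}$. By (\ref{eq:close1}) and (\ref{eq:close2}),
\[
 E|\psi(X_j-X_i)-\psi(Y)|\leq CH^{-1/4},\qquad E(1-|\psi(Y)|)\leq CH^{-1/4}.
\]
Let $U$ be the average of $\psi(X_j-X_i)$ over $1\leq i\leq n/2<j\leq n$. Then $|U|\leq1$ and $E(1-|U|)\leq CH^{-1/4}$. By Markov's inequality, we can fix a realization of $(\zeta_m)$ for which this bound holds with $3C$ in place of $C$, and for which $\sum|\zeta_m|\leq3N$. For this score,
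\[
 P(|U|<1/2)\leq6CH^{-1/4}\leq\delta
\]
once $H$ is large enough. As $\psi$ is odd, $T_n(1/2)=\sqrt n\,U/4$. Finally, the Lipschitz constant of $\psi$ is at most $CH^{1/4}|\mathcal V|N^{3/2}\xi\leq e^{C_Hn}\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} and of (\ref{eq:fail})]
Let $c_n\to0$. We may assume that $c_n\geq n^{-1/2}$. Let $\psi^{(n)}$ be the score from Proposition~\ref{prop:bad}, with $\delta/2$ in place of $\delta$. By Lemmas~\ref{lem:linear} and~\ref{lem:lip}, there is $\delta'\in(0,\delta]$ such that every Lipschitz score bounded by $\delta'$ satisfies
\begin{equation}\label{eq:earlier}
 P(|T_n(1/2)|>1/2)\leq\delta/2
\end{equation}
for all sufficiently large $n$. We define
\[
 \psi=\sum_{k\geq1}16c_{n_k}\psi^{(n_k)}.
\]
Starting from $n_0=1$, we choose the even integers $n_k\geq2n_{k-1}$ recursively. We require that $16c_{n_k}\leq2^{-k}\delta'/n_{k-1}$, and that (\ref{eq:earlier}) holds at $n=n_k$ for the sum of the first $k-1$ terms. The series converges uniformly, so $\psi$ is odd, uniformly continuous and bounded by $\delta$.

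Consider $T_n(1/2)$ at $n=n_k$; it is linear in the score. With probability at least $1-\delta$, the $k$-th term contributes at least $2c_n\sqrt n$ in absolute value, while the earlier terms together contribute at most $1/2$. The sum of the later terms is bounded by $1/n$, so it also contributes at most $1/2$. Since $c_n\sqrt n\geq1$, this proves (\ref{eq:fail}).

For Theorem~\ref{th:lower}, take $c_n=n^{-2\gamma}$ and use part (ii) of the proposition. With a constant $C'$ that depends on $\delta$,
\[
 \|\psi(\cdot+t)-\psi\|_\infty\leq16\sum_kn_k^{-2\gamma}\min\{2,t\exp(C'n_k^2)\}.
\]
The terms with $C'n_k^2\leq\frac12\log(1/t)$ add up to $O(\sqrt t)$. Since $n_k\geq2n_{k-1}$, the others add up to $O((\log1/t)^{-\gamma})$. Thus $\psi\in\mathcal C_\gamma$, and a smooth even cutoff makes the support compact.

If $\psi$ satisfied the FCLT, Lemma~\ref{lem:linear} would give
\[
 1-\delta\leq\limsup_{n\to\infty}P(|T_n(1/2)|\geq1)\leq P(|Z(1/2)|\geq1)\leq C\delta^2,
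\]
which is false for small $\delta$. The last assertion of the theorem now follows from Theorem~\ref{th:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cramer}]
Necessity follows from (\ref{eq:fail}) with $c_n=n^{-1/4}$. Now assume (\ref{eq:cramer}). We first show that there is $\kappa<1$ such that, for all scores with $|\psi|\leq1$,
\begin{equation}\label{eq:mixingale}
 E\big|E(g(X_0,X_d)\mid\F_{d-m})\big|\leq C\kappa^m,\qquad d\geq1,\quad0\leq m\leq d.
\end{equation}
Write $g=g_R+g^R$ with $R=\rho^{-m/2}$. The kernel $g_R$ is degenerate and Lipschitz, so it contributes at most $CR\rho^m$. By (\ref{eq:proj}), it remains to bound
\[
 E(\psi^R(X_d-X_0)\mid\F_{d-m})=\int\psi(V+u)\,\mu(du).
\]
Here $V=\rho^mX_{d-m}-X_0$, and $\mu$ is the convolution of the law of $A_m$ with $\delta_0-K_R$. The density and the first absolute moment of $V$ are bounded by $C$, and $\int(1+|u|)\,|\mu|(du)\leq C$.

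The Fourier transform $\hat\mu$ vanishes on $[-R,R]$. For $|t|>R$, the product $\prod_{j<m}|\chi(\rho^jt)|$ contains at least $m/(2k)-C$ disjoint groups of $k$ factors, each of which is bounded away from $1$ by (\ref{eq:cramer}). Hence $\sup|\hat\mu|\leq C\kappa_0^m$ for some $\kappa_0\in(0,1)$.

Split $\psi$ into its restrictions to $[-2T,2T]$ and to the complement. By Plancherel's theorem, the first part contributes at most $C\kappa_0^m\sqrt T$. The second contributes at most $CP(|V|>T)+|\mu|(|u|>T)\leq C/T$. The choice $T=\kappa_0^{-m}$ proves (\ref{eq:mixingale}).

Now fix a score with $|\psi|\leq1$, and let $R\to\infty$. Then $\psi^R\to0$ boundedly and almost everywhere. The variables $X_d-X_0$ are tight and have uniformly bounded densities. Together with (\ref{eq:proj}), this shows that
\[
 \varepsilon(R):=\sup_{d\geq1}\|g^R(X_0,X_d)\|_2\to0.
\]
We apply (\ref{eq:mixingale}) to $\psi^R$, which is bounded by $C$. By Lemma~\ref{lem:mcleish} and (\ref{eq:row}),
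\[
 \sup_nn^{-3/2}EG_n(\psi^R)\leq C\sum_{m\geq0}\min\{\varepsilon(R),\kappa^{m/2}\}\to0.
\]
For fixed $R$, Lemma~\ref{lem:lip} gives $EG_n(\psi_R)=o(n^{3/2})$. Hence $EG_n(\psi)=o(n^{3/2})$, and Lemma~\ref{lem:linear} applies.
\end{proof}

\begin{remark}
We do not know the critical exponent for irrational $\rho$. For every $\rho$, the proof above shows that the scores in $\mathcal H_\gamma$ satisfy the FCLT when $\gamma>1/2$. Indeed, (\ref{eq:near}) uses neither resonance nor rationality. Lags with $\ell_d\geq1$ occur only if $D\leq CL$, and then $|I|\leq CL^2/D$. By the Cauchy--Schwarz inequality, Proposition~\ref{prop:key} therefore holds with $L^2$ in place of $L$ on the right-hand side. Stopping the decomposition at $L_s\geq n$ gives $EG_n(\psi)=o(n^{3/2})$ for $1/2<\gamma<1$.
\end{remark}

\section{Appendix: Some Auxiliary Results from the Literature}
We state here the known results used above. The first is the invariance principle obtained from the martingale approximation of Gordin (1969); see Hall and Heyde (1980, Chapter~5).

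\begin{theorem}\label{th:gordin}
Let $Y_i=F(\epsilon_i,\epsilon_{i-1},\ldots)$ be centered, square integrable random vectors with $\sum_m\|E(Y_m\mid\F_0)\|_2<\infty$. Then $n^{-1/2}\sum_{i=1}^{[n\lambda]}Y_i$ converges weakly to a Brownian motion with covariance matrix $\sum_{j\in\Z}EY_0Y_j^{\top}$.
\end{theorem}

The following version of the inequality of McLeish (1975) is obtained by writing $Y_d-E(Y_d\mid\F_0)$ as the sum of the differences $E(Y_d\mid\F_{d-m})-E(Y_d\mid\F_{d-m-1})$, $0\leq m<d$, and applying Doob's inequality for each $m$.

\begin{lemma}\label{lem:mcleish}
If $Y_d$ is $\F_d$-measurable and $\|E(Y_d\mid\F_{d-m})\|_2\leq b_m$ for $0\leq m\leq d$, then
\[
 \Big\|\max_{k\leq n}\Big|\sum_{d=1}^kY_d\Big|\Big\|_2\leq3\sqrt n\sum_{m\geq0}b_m.
\]
\end{lemma}

\begin{theorem}[Jessen and Wintner, 1935]\label{th:JW}
The law of an almost surely convergent series of independent discrete random variables is either absolutely continuous or singular with respect to Lebesgue measure.
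\end{theorem}

We finish with two facts from number theory.

\begin{theorem}[Dirichlet]\label{th:dirichlet}
For real numbers $x_1,\ldots,x_k$ and an integer $Q\geq1$, there is an integer $1\leq z\leq Q^k$ with $\dist{zx_l}\leq1/Q$ for all $l$.
\end{theorem}

Let $p>q\geq1$ be coprime, and put $N_d=p^d-q^d$. It is classical that $\gcd(N_d,N_j)=N_{\gcd(d,j)}$ and $N_d=\prod_{k\mid d}\Phi_k$. Here the positive integer $\Phi_k$ is the value at $(p,q)$ of the $k$-th homogeneous cyclotomic polynomial; see Birkhoff and Vandiver (1904).

\begin{lemma}\label{lem:cyclo}
For a finite set $S$ of positive integers, the least common multiple of the $N_d$, $d\in S$, is the product of the $\Phi_k$ over all $k$ that divide some element of $S$. Moreover, there is $D_0\geq2$ such that $\log\Phi_d\geq cd/\log d$ for $d\geq D_0$.
\end{lemma}

\begin{proof}
By inclusion and exclusion, the least common multiple equals
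\[
 \prod_{\emptyset\neq T\subset S}N_{\gcd T}^{(-1)^{|T|+1}}.
\]
The exponent of $\Phi_k$ in this product is $1$ if $k$ divides an element of $S$, and $0$ otherwise. M\"obius inversion gives $\Phi_d\geq p^{\varphi(d)}\prod_{k\geq1}(1-(q/p)^k)$, where $\varphi$ is Euler's function. Since $d$ has at most $\log_2d$ distinct prime factors, $\varphi(d)\geq d/(1+\log_2d)$.
\end{proof}

\end{document}
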